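# A scalar proof of the convergence of contractive Elo ratings for round-robin tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Junca's theorem concerns Elo ratings updated after each round-robin tournament, with bounded i.i.d. scores. If the slope of the bonus-malus function lies between two positive constants and the $K$-factor is small enough, the ratings converge exponentially in law to a bounded limit. A short, self-contained proof is given, with the stated constants. For zero-sum ratings, each coordinate of the deterministic part of the update is an average of values of one scalar contraction. This identity replaces the study of the Jacobian matrix and of its eigenvalues. The proof applies to both the Euclidean and the maximum norm, under a condition on $K$ which is optimal in the linear case.

**Keywords:** Elo, round-robin tournament, Markov chain, contraction, invariant measure.

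*Mathematics Subject Classification.* 60J05, 60J20.

## Contents

1. Introduction
2. Convergence
3. Linear recurrence
4. Nonlinear recurrence
   - 4.1 A contraction with bounded noise
   - 4.2 The Elo update as an average
   - 4.3 On the proof

## 1 Introduction

The Elo system corrects each rating in proportion to the gap between an observed score and a predicted one. Since scores are random, the ratings keep fluctuating, and the natural question is whether their law converges. Junca [7, Theorem 2.1] answered it for round-robin tournaments with a contractive update. This note gives a simpler proof of that theorem.

**The model.** There are $N\ge2$ players and a factor $K>0$. Let $R_i^n$ be the rating of player $i$ after $n$ tournaments, and $\mathbb S^n_{ij}$ the score of $i$ against $j$ in tournament $n$. The update is

$$R_i^{n+1}=R_i^n+K\sum_{j=1}^N\big(\mathbb S^{n+1}_{ij}-b(R_i^n-R_j^n)\big).\tag{1.1}$$

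Throughout, the bonus-malus function $b:\mathbb R\to\mathbb R$ is differentiable, and

$$\mathbb S^n_{ij}+\mathbb S^n_{ji}=1,\qquad b(t)+b(-t)=1.\tag{1.2}$$

In particular, the term $j=i$ in (1.1) vanishes. Write $\ell=\inf b'$ and $L=\sup b'$. The assumption of [7] is

$$\ell>0,\qquad K(N-1)L<1.\tag{1.3}$$

The condition $\ell>0$ is kept here. It excludes the logistic function used in practice.

**Earlier work.** The proof in [7] writes the update as a gradient step, bounds the eigenvalues of its differential, and then reverses time as in [3, 8]. The model with one randomly chosen match per step is studied by Aldous [1], by Cortez and Tossounian [2] and, with capped ratings, by Olesker-Taylor and Zanetti [10]. These works cover the logistic function, but they concern chains other than (1.1).

**The idea.** If $r_1+\dots+r_N=0$, then $r_i$ is the mean over $j$ of the differences $r_i-r_j$. The old rating can therefore be moved inside the sum:

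$$r_i-K\sum_{j=1}^N b(r_i-r_j)=\frac1N\sum_{j=1}^N g(r_i-r_j),\qquad g(t):=t-KN\,b(t).\tag{1.4}$$

The rate stated in [7] is exactly the Lipschitz constant of the scalar function $g$. Identity (1.4) provides:

- contractivity at this rate, using calculus in one variable only;
- the same constants for the Euclidean norm and for the maximum norm;
- the condition $KNL<2$ in place of $K(N-1)L<1$.

Section 2 states the theorem. Section 3 checks on the linear case that the rate and the condition on $K$ cannot be improved in general. The whole proof is in Sections 4.1 and 4.2, and Section 4.3 compares it with known arguments.

## 2 Convergence

Let $\mathbf 1=(1,\dots,1)^T$ and $H=\mathbf 1^\perp$, and set

$$B_i(r)=\sum_{j=1}^N b(r_i-r_j),\qquad G=Id-KB,\qquad S^n=\mathbb S^n\mathbf 1,\qquad m=\frac1N\,R^0\cdot\mathbf 1 .$$

Then (1.1) becomes

$$R^{n+1}=G(R^n)+KS^{n+1}.\tag{2.1}$$

For vectors, $|\cdot|$ denotes either the Euclidean norm $|\cdot|_2$ or the maximum norm $|\cdot|_{\max}$. Every statement holds for both choices. For a random vector $X$, write $\|X\|_\infty=\operatorname{ess\,sup}|X|$, and let $\lambda_X$ be its law. The symbols $\#$ and $\star$ stand for push-forward and convolution.

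**Theorem 2.1 (Bounded limit law and exponential rate)** *Let $(\mathbb S^n)_{n\ge1}$ be independent copies of a bounded random matrix $\mathbb S$, and put $S=\mathbb S\mathbf 1$. Let $R^0$ be a bounded random vector independent of the scores. Assume (1.2), and assume (1.3) or, more generally,*

$$\ell>0,\qquad KNL<2.\tag{2.2}$$

*Then*

$$\gamma:=\max\big(|1-KNL|,\,|1-KN\ell|\big)<1,$$

*and the following statements hold.*

*(i) Exactly one probability measure $\mu^\infty$ on $H$ satisfies*

$$\mu^\infty=(G\#\mu^\infty)\star\lambda_{KS}.\tag{2.3}$$

*(ii) Exactly one $r^\infty\in H$ satisfies $r^\infty=G(r^\infty)+K\,\mathbb E(S)$. The support of $\mu^\infty$ is bounded: if $R^\infty$ has law $\mu^\infty$, then*

$$\|R^\infty-r^\infty\|_\infty\le\rho:=\frac K{1-\gamma}\,\big\|(\mathbb S-\mathbb E(\mathbb S))\mathbf 1\big\|_\infty.\tag{2.4}$$

*(iii) Take $R^\infty$ independent of $R^0$. Then $R^n$ converges in law to $R^\infty+m\mathbf 1$ at the exponential rate $\gamma$. More precisely, on an enlarged probability space there are random vectors $Z^n$ with law $\mu^\infty$, independent of $R^0$, such that*

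$$\|R^n-(Z^n+m\mathbf 1)\|_\infty\le\gamma^n\big(\|R^0-m\mathbf 1-r^\infty\|_\infty+\rho\big).\tag{2.5}$$

The right side of (2.5) thus bounds every Wasserstein distance $W_p$, $1\le p\le\infty$, between the law of $R^n$ and its limit.

In [7, Theorem 2.1], the equations for $\mu^\infty$ and $r^\infty$ are printed without the factor $K$ in front of the score. This is a misprint. Without that factor, summing the coordinates in either equation gives $0=(1-K)N^2/2$.

## 3 Linear recurrence

This section is not used in the proof. Let $b(t)=\frac12+Lt$ with $L>0$, and put $\theta=1-KNL$, so that $\gamma=|\theta|$. The centered ratings $X^n=R^n-m\mathbf 1$ satisfy, as in [7, (3.29)],

$$X^{n+1}=\theta X^n+K\Big(S^{n+1}-\frac N2\mathbf 1\Big).$$

If $KNL<2$, taking expectations gives $\mathbb E(X^n)-r^\infty=\theta^n(\mathbb E(X^0)-r^\infty)$, and $\mu^\infty$ has mean $r^\infty$. For any coupling, the left side of (2.5) is then at least $\gamma^n|\mathbb E(X^0)-r^\infty|$. So the rate $\gamma$ is attained.

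If $KNL\ge2$ and every game is drawn, then $X^n=\theta^nX^0$ with $\theta\le-1$. Convergence fails for every deterministic $X^0\ne0$.

## 4 Nonlinear recurrence

The probabilistic step is classical and is proved first, for completeness. The step specific to the Elo system follows.

### 4.1 A contraction with bounded noise

**Proposition 4.1 (Stationary solution)** *Let $F:H\to H$ be $\gamma$-Lipschitz with $\gamma<1$, and let $r^\infty$ be its unique fixed point, given by Banach's theorem. Let $(\xi^n)_{n\in\mathbb Z}$ be independent copies of a bounded random vector $\xi\in H$. Put*

$$\rho=\frac{\|\xi\|_\infty}{1-\gamma},\qquad D=\{x\in H:\ |x-r^\infty|\le\rho\}.$$

*Then the recurrence*

$$X^{n+1}=F(X^n)+\xi^{n+1}\tag{4.1}$$

*has a solution $(Z^n)$ with values in $D$ which is a function of the noise alone. All the $Z^n$ have the same law $\mu$, which is the only probability measure on $H$ such that $\mu=(F\#\mu)\star\lambda_\xi$. Every solution $(X^n)_{n\ge0}$ in $H$ satisfies, almost surely,*

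$$|X^n-Z^n|\le\gamma^n|X^0-Z^0|.\tag{4.2}$$

**Proof.** Let $F_n(x)=F(x)+\xi^n$. Almost surely, each $F_n$ maps $D$ into $D$, since for $x\in D$,

$$|F_n(x)-r^\infty|\le\gamma|x-r^\infty|+|\xi^n|\le\gamma\rho+(1-\gamma)\rho=\rho.$$

The nonempty compact sets $F_n\circ F_{n-1}\circ\dots\circ F_{n-k}(D)$ therefore decrease with $k$. Their diameters are at most $2\rho\gamma^{k+1}$, so they shrink to a single point,

$$Z^n=\lim_{k\to\infty}F_n\circ F_{n-1}\circ\dots\circ F_{n-k}(r^\infty)\in D.$$

This is a measurable function of $(\xi^n,\xi^{n-1},\dots)$, the same function for every $n$. Hence $Z^n$ is independent of $\xi^{n+1}$, and its law $\mu$ does not depend on $n$. By continuity, $Z^{n+1}=F(Z^n)+\xi^{n+1}$, which gives $\mu=(F\#\mu)\star\lambda_\xi$. Subtracting this recurrence from (4.1) cancels the noise and gives (4.2).

Let $\nu$ be any probability measure on $H$ with $\nu=(F\#\nu)\star\lambda_\xi$. Take $X^0$ with law $\nu$, independent of the noise, so that every $X^n$ has law $\nu$. For bounded Lipschitz $\varphi$, (4.2) and dominated convergence give

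$$\int\varphi\,d\nu-\int\varphi\,d\mu=\mathbb E\big(\varphi(X^n)-\varphi(Z^n)\big)\longrightarrow0.$$

Thus $\nu=\mu$. $\square$

### 4.2 The Elo update as an average

**Proposition 4.2 (Contractivity on $H$)** *Under (1.2) and (2.2), $|G(x)-G(y)|\le\gamma|x-y|$ for all $x,y\in H$.*

**Proof.** Put $u=x-y$, $v=G(x)-G(y)$ and $a_{ij}=g(x_i-x_j)-g(y_i-y_j)$. Assume $u\neq0$, the other case being trivial. Identity (1.4) and the bound $|g'|=|1-KNb'|\le\gamma$ give

$$v_i=\frac1N\sum_j a_{ij},\qquad |a_{ij}|\le\gamma\,|u_i-u_j|.\tag{4.3}$$

*Maximum norm.* Let $M=|u|_{\max}$. Expanding $(M-u_i)(M+u_j)\ge0$, and exchanging $i$ and $j$, gives $|u_i-u_j|\le M-u_iu_j/M$. Since $\sum_ju_j=0$,

$$|v_i|\le\frac\gamma N\sum_j\Big(M-\frac{u_iu_j}M\Big)=\gamma M.$$

*Euclidean norm.* By (1.2), $g(t)+g(-t)$ is constant. So $a_{ji}=-a_{ij}$, and $v\in H$. Every $w\in H$ satisfies $\sum_{i,j}(w_i-w_j)^2=2N|w|_2^2$, by expansion of the square. Hence (4.3) and the Cauchy–Schwarz inequality give

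$$2N|v|_2^2=\sum_{i,j}a_{ij}(v_i-v_j)\le\gamma\sum_{i,j}|u_i-u_j|\,|v_i-v_j|\le2N\gamma\,|u|_2\,|v|_2.\qquad\square$$

**Proof of Theorem 2.1.** Condition (1.3) implies (2.2), because $N\le2(N-1)$. Under (2.2), $0<KN\ell\le KNL<2$, so $\gamma<1$.

Enlarge the probability space so that $(\mathbb S^n)_{n\in\mathbb Z}$ is i.i.d. and independent of $R^0$. Set

$$F=G+K\,\mathbb E(S),\qquad \xi^n=K\big(S^n-\mathbb E(S)\big),\qquad X^n=R^n-m\mathbf 1.$$

By (1.2), $S^n\cdot\mathbf 1=B(r)\cdot\mathbf 1=N^2/2$ for every $r$. So $\xi^n\in H$ and $F$ maps $H$ into $H$, where it is $\gamma$-Lipschitz by Proposition 4.2. Moreover $X^0\in H$, and $G(r+t\mathbf 1)=G(r)+t\mathbf 1$ turns (2.1) into (4.1). Proposition 4.1 therefore applies, with the same $r^\infty$ and $\rho$ as in the theorem.

Statement (i) follows because $(F\#\nu)\star\lambda_\xi=(G\#\nu)\star\lambda_{KS}$ for every $\nu$. Statement (ii) says that $F$ has a unique fixed point in $H$ and that $Z^0\in D$. Inequality (2.5) follows from (4.2) and $|Z^0-r^\infty|\le\rho$. Finally, $Z^n$ is a function of the scores, hence independent of $R^0$. So $Z^n+m\mathbf 1$ has the law of $R^\infty+m\mathbf 1$, which completes (iii). $\square$

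### 4.3 On the proof

**What is removed.** In [7, Propositions 4.6 and 4.7], the contractivity is reached through the coercivity of $B$, a potential for $B$, the symmetry of its Jacobian matrix, and bounds on the eigenvalues. Here these steps are replaced by (1.4) and one inequality. The two halves of Proposition 4.2 are independent, and either one suffices to prove the theorem in its own norm.

The shorter argument also gives the stated constant. The eigenvalue bounds [7, (4.9)] yield the Lipschitz constant $\max\big(1-K(N-1)\ell,\ 2K(N-1)L-1\big)$, which is in general larger than $\gamma$.

One can also obtain $\gamma$ by the textbook analysis of gradient descent [11]. One identifies the Jacobian of $B$ as a weighted graph Laplacian, compares its quadratic form with that of the complete graph, applies the spectral theorem, and uses the mean value inequality in $H$. That route gives $\gamma$ only for the Euclidean norm. Proposition 4.2 needs no Jacobian, no spectral theorem and no calculus in several variables.

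**What is borrowed.** The theorem is Junca's, apart from the wider range (2.2) for nonlinear $b$ and the explicit treatment of both norms. The function $g$ appears for two players in [7, Section 4.3], and an averaged form of the update appears for linear $b$ in [7, (3.28)]. Proposition 4.1 is the backward iteration of [3, 8], also used in [7]. It is written here with Hutchinson's nested compact sets [5], so that existence and the bound (2.4) come from the same step.

In the Euclidean estimate, the exchange of $i$ and $j$ is the symmetrization used in [6, 7], and the sum-of-squares identity is classical (see for instance [2]). This estimate reflects the known fact that row means give the least-squares ratings of a skew-symmetric table [9]. Row means are also used in [4] to write the expected Elo increment.

The simplification offered here is to put the old rating inside that mean as well. The contractivity for $N$ players then reduces to that of one scalar function.

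## References

[1] Aldous, David: Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.* 32 (2017), no. 4, 616–629.

[2] Cortez, Roberto; Tossounian, Hagop: Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.

[3] Diaconis, Persi; Freedman, David: Iterated random functions. *SIAM Rev.* 41 (1999), no. 1, 45–76.

[4] Hamilton, Adam H.; Kalenkova, Anna; Roughan, Matthew: Elo ratings in the presence of intransitivity. arXiv:2412.14427.

[5] Hutchinson, John E.: Fractals and self-similarity. *Indiana Univ. Math. J.* 30 (1981), no. 5, 713–747.

[6] Jabin, Pierre-Emmanuel; Junca, Stéphane: A continuous model for ratings. *SIAM J. Appl. Math.* 75 (2015), no. 2, 420–442.

[7] Junca, Stéphane: Contractions to update Elo ratings for round-robin tournaments. Preprint, 2021, hal-03286591.

[8] Letac, Gérard: A contraction principle for certain Markov chains and its applications. *Contemp. Math.* 50 (1986), 263–273.

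[9] Mosteller, Frederick: Remarks on the method of paired comparisons: I. The least squares solution assuming equal standard deviations and equal correlations. *Psychometrika* 16 (1951), 3–9.

[10] Olesker-Taylor, Sam; Zanetti, Luca: An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.

[11] Polyak, Boris T.: *Introduction to Optimization*. Optimization Software, New York, 1987.
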